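# Recovering a Riemannian manifold from its failures to synchronize

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a multiply connected manifold, a consensus seeking network can come to rest without synchronizing. The value of the disagreement function at such a state is a single number. It records neither where the agents are nor how the network winds around the manifold. This paper asks how much of the manifold can be recovered from these numbers. For closed manifolds of nonpositive curvature, the answer depends on how many independent cycles the networks may have. Networks with at most $4n+1$ cycles determine a real analytic $n$-manifold up to a common finite cover, and linear growth in $n$ is necessary. No bound that depends only on $n$ determines the manifold up to isometry, whereas all networks together do. For the extrinsic protocol, the corresponding numbers determine an embedded manifold of nonpositive curvature, and also $\mathsf{SO}(3)$, up to congruence.

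*Key words:* Synchronization, Consensus, Multistability, Inverse problems, Length spectrum.

## 1 Introduction

Markdahl (2018, 2021) showed that a closed curve of locally minimum length can keep a ring of agents from synchronizing. His argument also computes the disagreement that remains: $N$ agents spread evenly over a curve of length $L$ rest at the level $L^2/(2N)$. Later work has clarified when such states exist, see McRae and Boumal (2024) and Niu (2026). This paper treats them as a source of information. Suppose that, network by network, two manifolds produce the same stable levels of disagreement. Must they be the same manifold? We answer this in nonpositive curvature and determine, up to a constant factor, how many cycles are needed to recover an analytic manifold up to finite covers.

For rings, the question is whether the set of lengths of closed geodesics determines a manifold. It does not (Vignéras, 1980; Sunada, 1985). The length set does determine many arithmetic manifolds up to a common finite cover (Reid, 1992; Chinburg et al., 2008; Prasad and Rapinchuk, 2009), but even this fails for some locally symmetric spaces (Lubotzky et al., 2006). Recent rigidity results for unmarked spectra concern congruence manifolds (Katz and McReynolds, 2026) and metrics close to a hyperbolic surface (Humbert, 2026). Our main theorem is global. It allows variable curvature, flats and higher rank, and it uses neither arithmetic nor multiplicities.

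The stable states of a general network are harmonic maps from a graph, as studied by Colin de Verdière (1991), Kotani and Sunada (2001), and Kajigaya and Tanaka (2019). The closest inverse problem that we know of is due to Hamilton (2020). He asked whether the energies of harmonic maps from a fixed Riemannian manifold determine the target, and studied this for Milnor's two flat tori. Slegers (2021) recovers lengths of curves on surfaces from energies in a known homotopy class. In our problem the homotopy classes are unknown, and this is the main difficulty.

The proof has a mechanical picture. Call a collection of rings that share one agent a *flower*. Changing the number of agents on each ring changes its tension, and this steers the shared agent. Two flowers joined by weak strings act as a pair of compasses, since the derivative of the disagreement with respect to the stiffness of a string reveals its length. A second manifold can imitate a given flower in only finitely many ways. Each imitation that also reproduces the readings of the compasses is an isometry of universal covers. A lemma of B. H. Neumann then selects one that respects a subgroup of finite index.

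## 2 Preliminaries

Throughout, $\mathcal M$ and $\mathcal M'$ are closed, connected Riemannian manifolds of positive dimension. Objects that belong to $\mathcal M'$ carry a prime. We write $d$ for geodesic distance, $\operatorname{inj}\mathcal M$ for the injectivity radius, and $\mathcal M=\mathcal X/\Gamma$, where $\mathcal X$ is the universal cover. Two manifolds are *commensurable* if they have a common finite Riemannian cover.

Suppose that the sectional curvature is nonpositive. Then $d$ is convex on $\mathcal X\times\mathcal X$, and $d^2$ is smooth, or analytic if the metric is (Eberlein, 1996). Let $s\geq0$ be the dimension of the space of parallel vector fields on $\mathcal M$. Their lifts split off a Euclidean factor, on which $\Gamma$ acts by translations:
$$
\mathcal X=\mathbb R^s\times\mathcal Y,\qquad h(z,y)=(z+\tau(h),hy),\quad h\in\Gamma. \tag{1}
$$
The map $\tau$ is a homomorphism. Its image spans $\mathbb R^s$ because $\mathcal M$ is compact.

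We use two classical results.

**Theorem 1** (Kobayashi and Nomizu, 1963, Section VI.6). *An isometry between connected open subsets of two complete, simply connected, analytic Riemannian manifolds extends uniquely to an isometry between the manifolds.*

**Theorem 2** (Neumann, 1954). *If a group is the union of finitely many subgroups, then one of them has finite index.*

**Definition 3.** Let $\mathcal K$ be a finite connected multigraph, with loops allowed and with edge weights $w_e>0$. Its *cycle rank* is the number of edges outside a spanning tree. A *net* is a map $\mathcal K\to\mathcal M$ that sends each edge to a geodesic of constant speed, possibly constant or non-minimizing. If the edges have lengths $l_e$, its energy is
$$
E=\tfrac12\sum_e w_el_e^2 .
$$
A net is *harmonic* if it minimizes $E$ in its free homotopy class $\sigma$. The minimum is denoted by $\mu_\sigma(w)$.

The nets on $\mathcal K$ with all $l_e\leq R$ form a compact set, on which the homotopy class is locally constant. Hence they meet only finitely many classes. It also follows that every class contains a harmonic net, and that limits of harmonic nets are harmonic.

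In nonpositive curvature, lift the nodes of a net to points $x_i\in\mathcal X$. An edge $e$ from $i$ to $j$ acquires a *label* $h_e\in\Gamma$, with $l_e=d(x_i,h_ex_j)$. The homotopic nets are obtained by keeping the labels and moving the $x_i$. Thus $E$ is smooth and convex, and a net is harmonic exactly when it is a critical point of $E$. Harmonic nets in the same class have the same edge lengths, since otherwise their midpoint would have smaller energy.

Lengths are read off from energies by the following standard fact.

**Lemma 4.** *Suppose that $\varphi(w)=\min_{z\in Z}\langle w,q(z)\rangle$ is attained for all $w$ in an open convex set. Then $\varphi$ is continuous, and it is differentiable on a dense set. At a point of differentiability, $\nabla\varphi(w)=q(z)$ for every minimizer $z$.*

**PROOF.** The function $\varphi$ is concave, and $\langle\,\cdot\,,q(z)\rangle$ touches it from above at $w$. ∎

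## 3 Distributed control on Riemannian manifolds

### 3.1 Intrinsic consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite, simple, connected graph with positive weights. Agent $i\in\mathcal V$ has the state $x_i\in\mathcal M$. The intrinsic protocol (Tron et al., 2013; Markdahl, 2018) is the gradient descent flow of
$$
V=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\,d(x_i,x_j)^2 .
$$
It is smooth wherever all neighbors are closer than $\operatorname{inj}\mathcal M$.

### 3.2 Extrinsic consensus

For a submanifold $\mathcal M\subset\mathbb R^D$, the extrinsic protocol is the gradient descent flow of
$$
U=\tfrac12\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|^2 .
$$
It includes the Kuramoto model on the circle and attitude synchronization on $\mathsf{SO}(3)$.

### 3.3 Problem description

**Definition 5.** Give all edges of $\mathcal G$ weight one, and let $r\in(0,\infty]$. The set of *stable levels* $\Sigma_r(\mathcal M,\mathcal G)$ consists of the values of $V$ at those local minimizers where all neighbors are closer than $r$. The manifolds $\mathcal M$ and $\mathcal M'$ are *$k$-equivalent* if there is an $r$ such that
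$$
\Sigma_r(\mathcal M,\mathcal G)=\Sigma_r(\mathcal M',\mathcal G)
$$
for every $\mathcal G$ of cycle rank at most $k$.

The number $r$ is a communication range. Our rigidity theorems hold for every $r$. Our counterexamples hold for every $r$ not exceeding the injectivity radii, which is the range in which the protocol is smooth. The aim is to determine what $k$-equivalence implies.

**Example 6.** In nonpositive curvature and for small $r$, the nonzero stable levels of a ring of $N$ agents are the numbers $L^2/(2N)$, where $L<Nr$ is the length of a closed geodesic. Attaching trees changes nothing. Hence $1$-equivalence means equality of length sets. The isospectral locally symmetric spaces of Lubotzky et al. (2006) have equal length sets (Prasad and Rapinchuk, 2009, Section 10). They are therefore $1$-equivalent, although they are not commensurable.

### 3.4 Consensus optimization and harmonic nets

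In this subsection both manifolds have nonpositive curvature. Part (ii) of the first proposition is Markdahl's quadratic program for a ring, applied to each edge.

**Proposition 7.**

*(i) Joining the neighbors in a local minimizer of $V$ by shortest geodesics gives a harmonic net with $E=V$. Conversely, the nodes of a harmonic net on $\mathcal G$ whose edges are shorter than $\operatorname{inj}\mathcal M$ form a local minimizer with $V=E$.*

*(ii) Form $\mathcal G$ by replacing each edge $e$ of $\mathcal K$ with a path of $N_e\geq3$ edges of weight one. The least energy of a class $\sigma$ on $\mathcal G$ is $\mu_\sigma(w)$, where $w_e=1/N_e$. It is attained by spacing the agents evenly along a harmonic net on $\mathcal K$.*

**PROOF.** (i) Fix the labels and regard $V$ as a function of the lifted nodes. Then $E\geq V$, with equality at the given configuration. A local minimizer of $V$ is therefore a local minimizer of the convex function $E$. If all edges are shorter than $\operatorname{inj}\mathcal M$, then $E=V$ nearby, which gives the converse.

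(ii) A path of $N_e$ segments and total length $l$ has energy at least $l^2/(2N_e)$, with equality for even spacing. Replacing the path with a geodesic, by a homotopy that fixes its ends, does not increase $l$. ∎

**Proposition 8.** *Let $\mathcal M$ and $\mathcal M'$ be $k$-equivalent, and let $\mathcal K$ have cycle rank at most $k$. For every harmonic net $\mathcal K\to\mathcal M$ there is a net $\mathcal K\to\mathcal M'$ that is harmonic for the same weights and has the same edge lengths.*

**PROOF.** Let $\sigma$ be the class of the given net. First consider a positive rational weight vector $w$. Choose a large integer $T$ such that all $N_e=T/w_e$ are integers, and form the subdivision $\mathcal G$. By Proposition 7, $\mu_\sigma(w)/T$ lies in $\Sigma_r(\mathcal M,\mathcal G)=\Sigma_r(\mathcal M',\mathcal G)$. The same proposition then gives a class $\sigma'$ with $\mu_\sigma(w)=\mu'_{\sigma'}(w)$.

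Let $w$ range over a closed ball of positive weights. The edge lengths of the harmonic nets involved are bounded, so only finitely many $\sigma'$ occur. The corresponding closed sets $\{\mu_\sigma=\mu'_{\sigma'}\}$ contain all rational points of the ball. Hence they cover the ball, and one of them has interior in it. By Lemma 4, at some weight in the ball the harmonic nets in $\sigma$ and $\sigma'$ have the same edge lengths.

Shrink the ball to the given weight vector and pass to convergent subsequences of nets. The claim follows because all harmonic nets in $\sigma$ have the same edge lengths. ∎

The next result supplies enough harmonic nets. It is analogous to the duality between stresses and motions of a tensegrity (Roth and Whiteley, 1981). The proof is in Appendix A.

**Proposition 9.** *Let $x_1,\dots,x_N\in\mathcal X$ have distinct images in $\mathcal M$. Consider the gradients at $(x_i)_{i=1}^N$ of the functions $\tfrac12d(x_i,hx_j)^2$ on $\mathcal X^N$, where $1\leq i,j\leq N$ and $h\in\Gamma$. Their finite nonnegative combinations form the orthogonal complement of*
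$$
\mathcal P=\{(P(x_i))_{i=1}^N\mid P\text{ is the lift of a parallel field on }\mathcal M\}.
$$

## 4 Main results

### 4.1 Intrinsic consensus

**Theorem 10.** *Let $\mathcal M$ and $\mathcal M'$ be real analytic Riemannian $n$-manifolds of nonpositive curvature. Suppose that they are $(4n+c)$-equivalent, where $c\geq1$.*

*(i) There is a finite set of isometries $\mathcal X\to\mathcal X'$ such that every subgroup of $\Gamma$ generated by $c$ elements is conjugated into $\Gamma'$ by one of them.*

*(ii) The manifolds are commensurable. In particular, $4n+1$ cycles suffice for this conclusion.*

*(iii) If $\Gamma$ and $\Gamma'$ can each be generated by $c$ elements, then the manifolds are isometric.*

**PROOF.** Use the splitting (1), and put $m=\dim\mathcal Y$ and $m'=\dim\mathcal Y'$. We assume $m\geq m'$. The proof will show that $m=m'$, so it then applies in both directions. If $m=0$, Steps 1 and 2 are void: take $p=0$, $B=B_0=\mathcal Y$, and the unique map $\mathcal Y\to\mathcal Y'$.

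*Step 1: a flower steers its center.* A flower is a net with one node and with loops labeled $a_1,\dots,a_p$. If the node lifts to $x=(z,y)$, then $q_i=\tfrac12d(x,a_ix)^2$ depends only on $y$. Put $Q=(q_1,\dots,q_p):\mathcal Y\to\mathbb R^p$. For weights $\alpha$, the energy is $\langle\alpha,Q\rangle$.

Each $q_i$ either vanishes identically or equals $\tfrac12l_i^2$ with $l_i$ positive, smooth and convex. In the latter case $\operatorname{Hess}q_i\geq \mathrm dl_i\otimes\mathrm dl_i$. Consequently, for any flower in either manifold and any positive $\alpha$,
$$
\mathrm dQ\text{ is injective at }y\quad\Longrightarrow\quad\operatorname{Hess}\langle\alpha,Q\rangle>0\text{ at }y. \tag{2}
$$

Fix $y_0\in\mathcal Y$. By Proposition 9 with $N=1$, the gradients of all possible loops positively span $\mathsf T_{y_0}\mathcal Y$. By Steinitz's theorem, a positively spanning subset of $\mathbb R^m$ contains one with at most $2m$ elements. Choose $a_1,\dots,a_p$ accordingly, with $p\leq2m$.

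The vectors $\nabla q_i(y_0)$ span the tangent space and satisfy a linear relation with positive coefficients. On a small ball $B$ around $y_0$ we can therefore choose positive analytic weights $\alpha(y)$ with $\sum_i\alpha_i(y)\nabla q_i(y)=0$. By (2) and convexity, $y$ is the unique minimizer of $\langle\alpha(y),Q\rangle$. After shrinking $B$, there is also a linear map $\Pi:\mathbb R^p\to\mathbb R^m$ such that $\Pi Q$ is a diffeomorphism from $B$ onto an open set.

*Step 2: there are finitely many imitations.* Let $R$ bound the loop lengths over $B$. Only finitely many classes of flowers with $p$ loops in $\mathcal M'$ have a representative whose loops all have length at most $R$. Fix labels for each such class, and let $Q_1,\dots,Q_J:\mathcal Y'\to\mathbb R^p$ be the associated maps.

Go through the indices $j$ in turn. If $\langle\alpha(y),Q_j\rangle$ has a nondegenerate minimizer for some $y\in B$, call $j$ *regular*. In that case replace $B$ by a smaller ball on which the minimizer is unique and is an analytic function $f_j(y)$. This is possible by convexity and the implicit function theorem.

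Let $B_0$ consist of those $y$ in the final ball $B$ for which $\Pi Q(y)$ is not a critical value of any $\Pi Q_j$. By Sard's theorem, $B_0$ has full measure in $B$. Suppose that $y\in B_0$ and
$$
y'\text{ minimizes }\langle\alpha(y),Q_j\rangle,\qquad Q_j(y')=Q(y). \tag{3}
$$
Then $\mathrm dQ_j$ has rank at least $m$ at $y'$. Hence $m'=m$, and $\mathrm dQ_j$ is injective there. By (2), the index $j$ is regular and $y'=f_j(y)$.

*Step 3: two flowers measure distances.* Fix $h_0=1$ and elements $h_1,\dots,h_s\in\Gamma$ whose translations form a basis of $\mathbb R^s$. Let $t=s+c$, let $h_{s+1},\dots,h_t\in\Gamma$ be arbitrary, and write $\tau_i=\tau(h_i)$. Take two copies of the flower and join their nodes by $t+1$ *links* labeled $h_0,\dots,h_t$. The cycle rank is
$$
2p+t\leq4m+s+c\leq4n+c .
$$

Let $y_1,y_2\in B_0$, and let $\beta$ lie in the open simplex $\Delta=\{\beta_i>0,\ \sum_{i=0}^t\beta_i=1\}$. Give the flowers the weights $\alpha(y_1)$ and $\alpha(y_2)$, and give the links the weights $\varepsilon\beta_i$.

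The energy splits according to (1). In a harmonic net the Euclidean components of the nodes satisfy $z_1-z_2=\sum_l\beta_l\tau_l$. The energy of each flower is within $O(\varepsilon)$ of its minimum, so the $\mathcal Y$-components converge to $y_1$ and $y_2$ as $\varepsilon\to0$.

Proposition 8 gives harmonic nets in $\mathcal M'$ with the same edge lengths. These lengths are bounded. Along a sequence $\varepsilon\to0$, the nets therefore converge and have constant labels. Choose the lifts of the two nodes so that the flowers carry the labels fixed in Step 2, with indices $j_1$ and $j_2$. Denote the labels of the links by $h_i'$, and put $\tau_i'=\tau'(h_i')$.

The limit minimizes the energy for $\varepsilon=0$, so both of its nodes satisfy (3). Thus $m'=m$ and $s'=s$, and the $\mathcal Y'$-components are $f_{j_1}(y_1)$ and $f_{j_2}(y_2)$. The relation $z_1'-z_2'=\sum_l\beta_l\tau_l'$ holds along the sequence and passes to the limit. Equating the lengths of the links gives, for $0\le i\le t$,
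$$
d(y_1,h_iy_2)^2+\Bigl\|\tau_i-\sum_l\beta_l\tau_l\Bigr\|^2
=d\bigl(f_{j_1}(y_1),h_i'f_{j_2}(y_2)\bigr)^2+\Bigl\|\tau_i'-\sum_l\beta_l\tau_l'\Bigr\|^2 . \tag{4}
$$

The tuple $(j_1,j_2,h_0',\dots,h_t')$ may depend on $(y_1,y_2,\beta)$, but it ranges over a countable set. One tuple therefore satisfies (4) on a subset of $B\times B\times\Delta$ of positive measure. By analyticity it does so everywhere on this product.

*Step 4: the imitation is an isometry.* Let $\beta$ tend to the $i$th vertex of $\Delta$. The Euclidean terms in the $i$th equation vanish, which gives the first identity below. Subtracting it from (4) and using the other vertices gives the second:
$$
d(y_1,h_iy_2)=d\bigl(f_{j_1}(y_1),h_i'f_{j_2}(y_2)\bigr),\qquad
\|\tau_i-\tau_l\|=\|\tau_i'-\tau_l'\|. \tag{5}
$$
Taking $i=0$ and $y_1=y_2$ shows that $h_0'f_{j_2}=f_{j_1}$. The case $i=0$ then says that $f_{j_1}$ preserves distances on $B$. By Theorem 1 it extends to an isometry $F:\mathcal Y\to\mathcal Y'$.

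Put $b_i=h_i'(h_0')^{-1}$. Then $d(y_1,h_iy_2)^2=d(Fy_1,b_iFy_2)^2$ on $B\times B$, and hence on $\mathcal Y\times\mathcal Y$. Setting $y_1=h_iy_2$ yields $Fh_i=b_iF$ on $\mathcal Y$.

By (5), the vectors $\tau_i$ and $\tau'(b_i)=\tau_i'-\tau_0'$ have the same Gram matrix. So there is an $A\in\mathsf O(s)$ with $A\tau_i=\tau'(b_i)$ for all $i$. The isometry $\Phi=(A,F):\mathcal X\to\mathcal X'$ satisfies
$$
\Phi h_i\Phi^{-1}=b_i\in\Gamma',\qquad 0\leq i\leq t .
$$

*Step 5: conclusion.* As $h_{s+1},\dots,h_t$ vary, only finitely many $\Phi$ occur. Indeed, $F$ is determined by $j_1$. For $i\leq s$, the element $b_i$ moves $(0,Fy_0)$ exactly as far as the fixed element $h_i$ moves $(0,y_0)$. This leaves finitely many choices for $b_1,\dots,b_s$, and they determine $A$. This proves (i).

In particular, $\Gamma$ is the union of finitely many subgroups $\Gamma\cap\Phi^{-1}\Gamma'\Phi$. By Theorem 2 one of them has finite index. The quotient of $\mathcal X$ by this subgroup is a closed manifold that covers both $\mathcal M$ and $\mathcal M'$, which proves (ii).

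Under the assumption of (iii), part (i) shows that each manifold covers the other. Comparing volumes, both coverings have degree one. ∎

If the cycle rank is unrestricted, then analyticity is not needed.

**Theorem 11.** *Two smooth manifolds of nonpositive curvature that are $k$-equivalent for every $k$ are isometric.*

**PROOF.** Let $p_1,p_2,\dots$ be a dense sequence of distinct points in $\mathcal M$. Join each pair among $p_1,\dots,p_N$ by a shortest geodesic of weight one. By Proposition 9, the negative gradient of the energy of this net is a nonnegative combination of gradients of further edges. Add the edges that have positive coefficients, with those coefficients as weights. The result is a harmonic net.

Proposition 8 gives points $p_1^N,\dots,p_N^N\in\mathcal M'$ that are pairwise joined by geodesics of lengths $d(p_i,p_j)$. Hence $d(p_i^N,p_j^N)\leq d(p_i,p_j)$, with equality when $d(p_i,p_j)<\operatorname{inj}\mathcal M'$. A diagonal subsequence defines a map $f:\mathcal M\to\mathcal M'$ that preserves all small distances.

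There is such a map in the other direction too, so the dimensions agree. By invariance of domain and the Myers–Steenrod theorem, $f$ is a local isometry, and hence a Riemannian covering. Each manifold thus covers the other, and comparing volumes completes the proof. ∎

### 4.2 Extrinsic consensus

For the extrinsic protocol we allow arbitrary positive weights. In return, no curvature assumption on $\mathcal M'$ is needed, and the embedding itself is recovered.

**Theorem 12.** *Let $\mathcal M,\mathcal M'\subset\mathbb R^D$ be submanifolds of the same dimension. Suppose that $\mathcal M$, with the induced metric, has nonpositive curvature or is a round real projective space. Suppose also that, for every weighted connected graph, each value of $U$ at a local minimizer on $\mathcal M$ is also its value at a local minimizer on $\mathcal M'$. Then an isometry of $\mathbb R^D$ maps $\mathcal M$ onto $\mathcal M'$.*

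**PROOF.** Fix $\delta>0$. We first find a weighted class $\sigma$ in which the nodes of every harmonic net are $\delta$-dense in $\mathcal M$.

In nonpositive curvature, use the harmonic net through $p_1,\dots,p_N$ from the previous proof. In a projective space whose lines have length $L$, join each pair $p_i,p_j$ by both arcs of the line through them. These have lengths $a=d(p_i,p_j)$ and $L-a$. Give them the weights $1/a$ and $1/(L-a)$. In any homotopic net the two edges form a noncontractible loop, so
$$
\frac{l_1^2}{a}+\frac{l_2^2}{L-a}\geq\frac{(l_1+l_2)^2}{L}\geq L .
$$
Equality throughout forces $l_1=a$ and $l_2=L-a$.

In both cases, the nodes of any harmonic net in the class are pairwise joined by geodesics of lengths $d(p_i,p_j)$. Suppose that for infinitely many $N$ some such set of nodes missed a ball of radius $\delta$. The limit argument in the previous proof would then give a covering $\mathcal M\to\mathcal M$ that is not onto. So a large $N$ gives the required class.

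Write $\mu$ for its least energy. By compactness there is an $\eta>0$ such that every net in $\sigma$ with $E\leq\mu+3\eta$ has $2\delta$-dense nodes. Subdivide each edge $e$ into $T\geq3$ edges of weight $Tw_e$. On the set $\{U\leq\mu+2\eta\}$, neighbors are at chordal distance $O(T^{-1/2})$. For large $T$, the interpolating shortest geodesics therefore define a locally constant homotopy class on this set, and $V\leq U+\eta$ there.

Let $Z$ be the compact part of this set that has class $\sigma$. It contains a point with $U\leq\mu$. Straightening the paths of any configuration in $Z$ gives a net in $\sigma$ with $E\leq V\leq\mu+3\eta$. The $N$ original nodes are thus $2\delta$-dense throughout $Z$.

Now join each pair of original nodes by a new edge of weight $\varepsilon_{ij}\in(0,\varepsilon_0)$, and call the new disagreement function $U_\varepsilon$. Choose $\varepsilon_0$ so that $U_\varepsilon<U+\eta$ everywhere. A minimizer of $U_\varepsilon$ over $Z$ has $U<\mu+\eta$, so it is interior to $Z$. Hence $\varphi(\varepsilon)=\min_ZU_\varepsilon$ is a local minimum value on $\mathcal M$.

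Every local minimum value on $\mathcal M'$ has the form $\psi_C(\varepsilon)=\min_CU'_\varepsilon$, where $C$ is the closure of a member of a fixed countable base of the configuration space. By Baire's theorem, $\varphi=\psi_C$ on an open set for some $C$. Apply Lemma 4, with the coefficient of $U$ held equal to one. It gives configurations on the two manifolds such that
$$
\|x_i-x_j\|=\|x_i'-x_j'\|,\qquad 1\leq i,j\leq N .
$$
An isometry of $\mathbb R^D$ therefore maps a $2\delta$-dense subset of $\mathcal M$ into $\mathcal M'$. Letting $\delta\to0$ along a subsequence gives an isometry that maps $\mathcal M$ into $\mathcal M'$. Its image is open and closed in $\mathcal M'$, because the dimensions agree. ∎

**Example 13.** Theorem 12 applies to every closed curve, to embedded flat tori, and to $\mathsf{SO}(3)\subset\mathbb R^{3\times3}$, which is a round projective space. Multiple connectedness alone is not sufficient. On $\mathcal S^1\times\mathcal S^2$ the function $U$ splits into two terms, and all local minimizers of the second term are synchronized (Markdahl et al., 2018). The radius of $\mathcal S^2$ therefore has no effect on the levels.

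## 5 Counterexamples

We show that the linear number of cycles in Theorem 10(ii) is needed, and that its conclusion cannot be improved to isometry. Both statements use a Sunada-type criterion. Its case $k=1$ underlies the length equivalence of Leininger et al. (2007). Theorem 10(i) is a converse to it, at the cost of $4n$ cycles.

**Proposition 14.** *Let $\mathcal X/\Gamma$ and $\mathcal X/\Gamma'$ have nonpositive curvature. Suppose that every $k$-generated subgroup of either group is conjugated into the other by an isometry of $\mathcal X$. Then the manifolds are $k$-equivalent, with any $r$ not exceeding their injectivity radii.*

**PROOF.** Lift a harmonic net of cycle rank at most $k$ so that the labels on a spanning tree are trivial. At most $k$ labels remain. An isometry that conjugates them into the other group produces a harmonic net in the other manifold with the same edge lengths. Apply Proposition 7(i). ∎

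**Theorem 15.** *Let $k\geq1$.*

*(i) For every $n\geq4k+9$ there are $k$-equivalent flat $n$-tori that are not commensurable.*

*(ii) For every $n\geq2$ there are $k$-equivalent hyperbolic $n$-manifolds of equal volume that are not isometric.*

**PROOF.** (i) Let $L_0$ be an orthogonal sum of copies of the lattice $E_8$, with rank between $4k+3$ and $4k+8$. Extend it to a lattice $L$ of rank $n$ by adding mutually orthogonal vectors, orthogonal to $L_0$, whose squared length is a large even integer $a$. Define $L'$ in the same way, except that the last vector has squared length $2a$.

By Lemma 17 in Appendix B, every sublattice of $L$ or $L'$ of rank at most $k$ embeds isometrically in $L_0$. Such an embedding extends to an orthogonal map of $\mathbb R^n$. The tori $\mathbb R^n/L$ and $\mathbb R^n/L'$ are $k$-equivalent by Proposition 14. Their volumes have the irrational ratio $\sqrt2$, so they are not commensurable.

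(ii) The finite groups below are of the Heisenberg type used by Brooks et al. (1998). For a prime $p$, let $W=\mathbb F_p^{k+1}$, and let $\mathcal A$ be the additive group of traceless linear maps of $W$. Form
$$
G=(W\oplus W)\rtimes\mathcal A,\qquad A\cdot(u,v)=(u,v+Au).
$$
Fix a linear map $C$ of trace one. For $t\in\mathbb F_p$, let $H_t\subset W\oplus W$ be the graph of $tC$. The conjugates of $H_t$ are exactly the graphs of the maps of trace $t$, so the $H_t$ are pairwise nonconjugate.

A $k$-generated subgroup of $H_t$ is the graph of a linear map on a proper subspace of $W$. This map extends to $W$ with any prescribed trace. The subgroup therefore lies in a conjugate of every $H_{t'}$.

For each $n\geq2$ there is a closed non-arithmetic hyperbolic $n$-manifold whose fundamental group $\Lambda$ maps onto a nonabelian free group (Gromov and Piatetski-Shapiro, 1988; Lubotzky, 1996). After passing to a finite cover, we may assume that this free group has rank at least $(k+1)(k+3)$. Then $\Lambda$ maps onto $G$ for every $p$. A non-arithmetic hyperbolic lattice has finite index in its commensurator (Margulis, 1991). Let $\nu$ be this index for $\Lambda$, and choose $p>\nu$.

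Let $\Gamma_t\subset\Lambda$ be the preimage of $H_t$. The corresponding manifolds have equal volume, and they are $k$-equivalent by Proposition 14. If the one with index $t$ is isometric to the one with index $0$, then $\Gamma_t=\phi\Gamma_0\phi^{-1}$ for some $\phi$ in the commensurator. The coset $\Lambda\phi$ determines $t$, since the $\Gamma_t$ are pairwise nonconjugate in $\Lambda$. This accounts for at most $\nu<p$ values of $t$. ∎

## 6 Conclusions

The states that obstruct synchronization on a nonpositively curved manifold determine its geometry, even when only their disagreement values are known. Rings see the lengths of closed geodesics. Networks with $4n+1$ cycles determine an analytic manifold up to commensurability, and $\lfloor(n-9)/4\rfloor$ cycles do not suffice when $n\geq13$. All networks together determine the manifold up to isometry, and no cycle bound depending only on $n$ does so. We have not determined the optimal constant in the linear bound, nor whether Theorem 10 holds for smooth metrics. The results bound the number of cycles but place no bound on the number of agents.

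## A Proof of Proposition 9

We use two standard facts (Eberlein, 1996, Chapter 1). First, Busemann functions on $\mathcal X$ are convex and of class $C^2$. Second, the cocompact group $\Gamma$ satisfies the duality condition: for every geodesic line $\gamma$ there are $h_\nu\in\Gamma$ such that $h_\nu x\to\gamma(\infty)$ and $h_\nu^{-1}x\to\gamma(-\infty)$ for all $x\in\mathcal X$.

**PROOF.** The flow of a lifted parallel field consists of isometries that commute with $\Gamma$. Hence all the gradients lie in $\mathcal P^\perp$. We show that a vector $(v_i)_{i=1}^N$ whose inner product with every gradient is nonnegative belongs to $\mathcal P$. By the separation theorem, the cone of gradients is then dense in $\mathcal P^\perp$. Being convex, it equals $\mathcal P^\perp$.

Consider one node, and write $x=x_i$ and $v=v_i$. For $\xi\neq x$ in $\mathcal X$ or in its sphere at infinity, let $u_x(\xi)$ be the unit vector at $x$ that points to $\xi$. Put $b(\xi)=\langle v,u_x(\xi)\rangle$. The first variation formula for the loop labeled $h\neq1$ gives
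$$
b(hx)+b(h^{-1}x)\leq0 .
$$
Let $\xi$ be a point at infinity, let $\gamma$ be the line through $x$ with $\gamma(\infty)=\xi$, and let $a\in\Gamma$. Take $h=ah_\nu$ and pass to the limit. Since $b(\gamma(-\infty))=-b(\xi)$, we obtain $b(a\xi)\leq b(\xi)$. This holds for all $a$ and $\xi$, so $b$ is $\Gamma$-invariant on the sphere at infinity.

If $v\neq0$, the unique maximizer $\xi$ of $b$ on that sphere is therefore fixed by $\Gamma$. The field $z\mapsto u_z(\xi)$ descends to $\mathcal M$ and is the negative gradient of a Busemann function. Its divergence is nonpositive and has integral zero over $\mathcal M$. The Hessian of the Busemann function thus vanishes, and the field is parallel. Hence $v_i=P_i(x_i)$ for a lifted parallel field $P_i$. This also holds if $v_i=0$.

For $i\neq j$, the first variation formula now gives $\langle P_j-P_i,u_{x_i}(hx_j)\rangle\geq0$ for all $h\in\Gamma$. By cocompactness these directions are dense in the unit sphere at $x_i$. Hence $P_i=P_j$. ∎

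## B A lemma on lattices

A lattice is *even* if its inner products are integers and its squared lengths are even.

**Theorem 16** (Hsia et al., 1978). *Let $K$ be a positive definite integral lattice of rank at least $2j+3$. There is a constant $c_K$ with the following property. If a positive definite integral lattice of rank $j$ has minimum at least $c_K$ and embeds isometrically in $K\otimes\mathbb Z_p$ for every prime $p$, then it embeds isometrically in $K$.*

The next proof fixes the short vectors of a lattice and re-embeds the long ones. This device is familiar from the extension theory of representations, see Chan et al. (2008).

**Lemma 17.** *Let $L_0$ be a positive definite even unimodular lattice of rank at least $4k+3$. There is a $\lambda$ with the following property. If $L_1$ is a positive definite even lattice with no nonzero vector shorter than $\lambda$, then every sublattice $S\subset L_0\perp L_1$ of rank at most $k$ embeds isometrically in $L_0$.*

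**PROOF.** Let $T\subset L_0$ be a sublattice of rank at most $k$. We first find a constant $c(T)$, independent of $S$ and $L_1$, such that $S$ embeds in $L_0$ whenever
$$
T=S\cap\mathbb QT\quad\text{and}\quad\|v\|\geq c(T)\ \text{ for all }v\in S\setminus T. \tag{6}
$$
We may assume $S\neq T$. Let a bar denote projection orthogonal to $T$. The nonzero vectors of $\bar S$ have length at least $c(T)-\rho$, where $\rho$ is the covering radius of $T$ in its span. Choose $v_1,\dots,v_j\in S$ that project to a Minkowski reduced basis of $\bar S$. Reduction theory gives
$$
\operatorname{Gram}(\bar v)\geq\kappa\,(c(T)-\rho)^2I,
$$
where $\kappa>0$ depends only on $k$.

Fix representatives for the finite group $L_0/(T\oplus(T^\perp\cap L_0))$. After subtracting elements of $T$ from the $v_i$, there are representatives $u_i$ with $v_i-u_i\perp T$. The matrix
$$
R=\operatorname{Gram}(v)-\operatorname{Gram}(u)=\operatorname{Gram}(\bar v)-\operatorname{Gram}(\bar u)
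$$
is integral with even diagonal. Its least eigenvalue is arbitrarily large if $c(T)$ is large.

Let $K$ be the orthogonal complement of $T+\sum_i\mathbb Zu_i$ in $L_0$. For a given $T$ there are finitely many such lattices, each of rank at least $3k+3$. Since $L_0$ is unimodular, the discriminant group of $K$ is generated by at most $k$ elements. Hence $K\otimes\mathbb Z_p$ has an even unimodular summand of rank at least $2k+3$.

An even unimodular $\mathbb Z_p$-lattice of rank at least three splits off a hyperbolic plane (O'Meara, 1963, §§92–93). We thus obtain $j$ mutually orthogonal hyperbolic pairs $e_i,f_i$, and the vectors
$$
e_i+\tfrac12R_{ii}f_i+\sum_{l<i}R_{il}f_l
$$
have Gram matrix $R$. For large $c(T)$, Theorem 16 gives $z_1,\dots,z_j\in K$ with Gram matrix $R$. The map that fixes $T$ and sends $v_i$ to $u_i+z_i$ embeds $S$ isometrically in $L_0$.

It remains to arrange (6). Put $\mathcal T_0=\{0\}$. Let $\mathcal T_{i+1}$ consist of the sublattices of $L_0$ that contain some $T+\mathbb Zv$ with finite index, where $T\in\mathcal T_i$, $v\in L_0\setminus\mathbb QT$ and $\|v\|<c(T)$. Each $\mathcal T_i$ is finite. Let $\lambda$ be the maximum of $c(T)$ over $\mathcal T_0\cup\dots\cup\mathcal T_k$.

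Given $S$, start with $T=0$. If (6) fails, there is a $v\in S\setminus T$ with $\|v\|<c(T)\leq\lambda$, and so $v\in L_0$. Replace $T$ by $S\cap\mathbb Q(T+\mathbb Zv)$, which belongs to the next family. The rank increases at each step, so (6) holds after at most $k$ steps. ∎
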